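# Selecting Kernel Prototypes in One Pass: The Optimal Ratio for the Log-Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner with a kernel representation must choose its prototypes from observations that it sees only once. The standard criterion for this choice is the log-determinant of the regularized kernel matrix. The standard guarantee is a ratio of $1/2$, which is optimal for general submodular functions. In this work, we determine the optimal single-pass ratio for the log-determinant itself. It is the best constant $\alpha^*$ in a one-dimensional inequality of Hardy type, and $0.61\le\alpha^*\le0.619$. For any kernel, budget $b$ and fixed $\epsilon>0$, we give a deterministic algorithm that stores $O(b\log b)$ observations and attains $\alpha^*-\epsilon$ at every time, on every stream, with no coverage assumption. We then prove that attaining $\alpha^*+\epsilon$ requires storing $e^{\Omega(b)}$ observations, even for the Gaussian kernel. One pass can therefore beat $1/2$, but cannot match the guarantee $1-1/e$ of offline greedy selection.

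## 1. Introduction

A kernel representation describes an input by its similarities to $b$ prototypes. When data arrive without end, the prototypes have to be selected online, and a discarded observation is lost. A widely used selection criterion is the log-determinant of the regularized kernel matrix, which is twice the information gain of a Gaussian process. The basic question for this setting is how much of the optimal value a learner with small memory can keep.

Existing answers use only submodularity. Offline, greedy selection attains $1-1/e$ (Nemhauser et al., 1978). Gomes & Krause (2010) obtain $1/2$ by swapping prototypes over several passes. Schlegel et al. (2017), whose work is our starting point, replace the passes by a coverage time: a point resembling each optimal prototype must keep reappearing. Their ratio is also $1/2$, up to additive errors. Threshold algorithms reach $1/2-\epsilon$ in one pass (Badanidiyuru et al., 2014; Kazemi et al., 2019). For general submodular functions this cannot be improved in small memory (Feldman et al., 2020), unless the order of arrival is restricted, for example to be random (Norouzi-Fard et al., 2018).

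A second line of work uses the geometry of determinants. Composable coresets (Indyk et al., 2020) and online local search (Bhaskara et al., 2020) approximate the determinant within $b^{O(b)}$. This is an additive loss of order $b\log b$ in the logarithm, which exceeds the entire optimal value for a normalized kernel with fixed regularization. To our knowledge, no ratio above $1/2$ was known for the log-determinant on arbitrary streams.

In this work, we find the exact ratio. We first give a dual criterion that certifies how much value can be extracted from a stored set. We then design a rule that keeps this criterion large. The rule tests each observation against an ellipsoid, as in the dependence test of Engel et al. (2004) and in online leverage score sampling (Cohen et al., 2016). Our ellipsoid is a matrix function of the stored covariance. The use of operator monotone functions in such online rules is due to Eghbali et al. (2018), who optimize a competitive bound over them numerically. Here the best scalar function solves a differential equation, and the key step is to prove that this solution is operator monotone. Nothing is then lost in passing from scalars to matrices, and a stream built from nested random subspaces gives the matching bound.

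## 2. Using the log-determinant on a stream

Let $k$ be a positive semidefinite kernel with feature map $\phi$, and let $\lambda>0$. We identify an observation $x$ with the vector $\phi(x)/\sqrt\lambda$. The criterion is
$$g(S)=\log\det(I+K_S/\lambda)=\log\det\Big(I+\sum_{x\in S}xx^\top\Big).$$
Sets consist of stream positions, and operators act on the span of the observations seen so far. We write $\mathrm{OPT}_t$ for the maximum of $g(S)$ over sets of at most $b$ of the first $t$ observations.

An algorithm has *memory* $M$ if it retains at most $M$ observations at a time and selects its prototypes from those retained. Our impossibility result allows it randomness, unlimited computation and unlimited side information about the past.

Let $d(s)=s-1-\log s$. For a function $h$ on $(0,1)$, let $\bar h(s)=\frac1s\int_0^sh$ be its running average. Define
$$\alpha^*=\inf_{a,h}\ \frac{\int_0^1d(h)+\log\big(1+\int_0^1a\,\bar h\big)}{\int_0^1\log(1+a)}.\tag{1}$$
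The infimum is over nondecreasing $h:(0,1)\to(0,1]$ and measurable $a\ge0$ for which the denominator is positive and finite.

**Theorem 1.** *We have $0.61\le\alpha^*\le0.619$. For every $\epsilon\in(0,1/2]$, the following hold.*

*(a) For every kernel, $\lambda$ and $b$, a deterministic single-pass algorithm with memory $O(b\epsilon^{-3}\log(b/\epsilon))$ can return, at any time $t$, a set $S_t$ with $|S_t|\le b$ and $g(S_t)\ge(\alpha^*-\epsilon)\mathrm{OPT}_t$.*

*(b) There are $c>0$, $\lambda>0$ and a Gaussian kernel width with the following property. For infinitely many $b$ there is a random stream in dimension $O(b)$ on which every single-pass algorithm with memory $e^{cb}$ ends with $g(S)\le(\alpha^*+\epsilon)\mathrm{OPT}$, with probability $1-o(1)$.*

The swap rule of earlier work cannot give (a), however often the data recur. Let $a$ be a power of two and $b=a^2$. Present the coordinate vectors of $\mathbb R^b$ scaled to squared norm $a$, followed by the columns of a Hadamard matrix scaled to squared norm $a^2$. No swap improves the first set, whose ratio is at most $\log(1+a)/\log(1+a^2)\to1/2$.

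We use three standard facts. Let $D(H)=\operatorname{tr}d(H)$. For $A,H\succ0$,
$$\log\det A\le D(H)+\operatorname{tr}H(A-I),\tag{2}$$
with equality at $H=A^{-1}$, because the difference is $D(A^{1/2}HA^{1/2})$. For weights $w_i\ge0$, submodularity gives
$$\log\det\Big(A+\sum_iw_ix_ix_i^\top\Big)\le\log\det A+\sum_i\log(1+w_ix_i^\top A^{-1}x_i).\tag{3}$$
Finally, let $A=I+\sum_iw_ix_ix_i^\top$ and $\ell_i=w_ix_i^\top A^{-1}x_i\le1$. By the Cauchy–Binet formula, $\log\det A$ is convex in the variables $\log w_i$. Hence, for $\theta_i\in(0,1]$,
$$\log\det\Big(I+\sum_i\theta_iw_ix_ix_i^\top\Big)\ge\log\det A+\sum_i\ell_i\log\theta_i.\tag{4}$$

## 3. Selecting prototypes from a stored set

For a finite set $T$ of observations, define
$$u_T(H)=D(H)+\max_{S\subset T,\,|S|\le b}\ \sum_{x\in S}\log(1+x^\top Hx),\qquad U(T)=\inf_{H\succ0}u_T(H).$$
Expressions of this form describe the log-determinants of large random matrices (Hachem et al., 2007). We show that the value $U(T)$ can be extracted from any set. The argument follows the relax-and-round approach of Nikolov (2015), and uses the following result.

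A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Let $\operatorname{Cap}_p(G)=\inf_{z>0}G(z)/z^p$. Anari & Oveis Gharan (2017, Theorem 1.1) prove that, for multilinear stable $G,Q$ with nonnegative coefficients $G_S,Q_S$, and for $p\in[0,1]^n$,
$$\sum_SG_SQ_S\ge\operatorname{Cap}_p(G)\operatorname{Cap}_p(Q)\prod_ip_i^{p_i}(1-p_i)^{1-p_i}.\tag{5}$$

**Lemma 2.** *For any $\delta>0$, one can find $S\subset T$ with $|S|\le b$ and $g(S)\ge U(T)-\delta$, by approximately solving two convex programs and evaluating polynomially many determinants.*

**Proof:** Pad $T=\{x_1,\dots,x_n\}$ with zero vectors so that $n>b$. For $p\in[0,1]^n$ with $\sum_ip_i=b$, let
$$F(p)=\min_{H\succ0}\ D(H)+\sum_ip_i\log(1+x_i^\top Hx_i).$$
This function is concave. The minimum is attained because $D$ has compact sublevel sets.

The minimizer is also unique. Any two distinct positive definite matrices lie on a path $H_s=Ve^{sC}V^\top$, with $V$ invertible and $C\ne0$ diagonal. Along this path $\operatorname{tr}H_s$ is strictly convex, $\log\det H_s$ is linear, and each $\log(1+x_i^\top H_sx_i)$ is convex.

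By Danskin's theorem, the gradient of $F$ therefore has entries $\log(1+x_i^\top Hx_i)$, at the minimizing $H$. A maximizer of $F$ maximizes the inner product with its own gradient, so $\max F\ge U(T)$.

The first program finds $p$ with $F(p)\ge U(T)-\delta/2$. By (2) and the identity $\log(1+q)=\min_{t>0}\{tq+d(t)\}$, the value $F(p)$ is the minimum over $t>0$ of $\log\det(I+\sum_ip_it_ix_ix_i^\top)+\sum_ip_id(t_i)$. This expression is convex in $\log t$ and depends only on kernel values.

The polynomial $G(z)=\det\big(I+\operatorname{diag}(z)(I+K_T/\lambda)\big)$ is stable, with coefficients $G_S=e^{g(S)}$. Given $z>0$, put $w_i=z_i/(1+z_i)$ and $A=I+\sum_iw_ix_ix_i^\top$. Then $G(z)=\det A\cdot\prod_i(1+z_i)$, and so
$$\log\Big(\frac{G(z)}{z^p}\prod_ip_i^{p_i}(1-p_i)^{1-p_i}\Big)=\log\det A+\sum_i\Big[p_i\log\frac{p_i}{w_i}+(1-p_i)\log\frac{1-p_i}{1-w_i}\Big].$$
Each bracket is at least $p_i\,d(w_i/p_i)$, and is nonnegative when $p_i=0$. For $H=A^{-1}$ we have $\log\det A=D(H)+\sum_iw_ix_i^\top Hx_i$. The identity for $\log(1+q)$ now shows that the right side is at least $F(p)$.

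Let $E_b$ be the elementary symmetric polynomial of degree $b$, which is stable. The second program, convex in $\log r$, finds $r>0$ with $E_b(r)/r^p\le e^{\delta/2}\operatorname{Cap}_p(E_b)$. Then $Q(z)=E_b(r_1z_1,\dots,r_nz_n)/E_b(r)$ has $\operatorname{Cap}_p(Q)\ge e^{-\delta/2}$. By (5), a random set of size $b$ drawn with probability $Q_S$ satisfies $\mathbb E\,e^{g(S)}\ge e^{U(T)-\delta}$.

Fix the elements one at a time without decreasing this conditional expectation. The required sums are coefficients of characteristic polynomials of Schur complements. ∎

## 4. Online log-determinant maximization

It remains to store a small set $T$ for which $U(T)$ is large. We run one acceptance rule for each *level* $\gamma$, which is a guess for the $b$-th largest value of $\log(1+x^\top Hx)$. Levels are created lazily, as in Badanidiyuru et al. (2014). Throughout, we write
$$\nu=e^\gamma-1,\qquad\psi(z)=d(1/z)=\log z-1+1/z.$$
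A function $f$ is *operator monotone* if $A\preceq B$ implies $f(A)\preceq f(B)$.

**Assumption 1** (Profiles)**.** *There are $\alpha\in[1/2,2/3]$ and $\kappa<1$ with the following property. For every $\nu\in(0,e^6-1]$ there are a number $\eta\ge\alpha$ and a continuous $Z:[1,\infty)\to[1,\infty)$ such that, with $\rho=\eta/(1-\alpha)$ and $\pi(s)=\log s-\int_1^s\eta/Z$:*

- *(P1) $Z(s)-\rho s$ is operator monotone;*
- *(P2) $1-\alpha\le\eta s/Z(s)\le\kappa$ for all $s$;*
- *(P3) $\alpha\,[\psi(Z(s))-\psi(Z(1))]\le\pi(s)$ for all $s$;*
- *(P4) $\alpha\,[\psi(Z(1))+\nu/\eta]\le\log(1+\nu)$.*

This assumption does not concern the data. In Section 6 we verify it for $\alpha=\alpha^*$.

---
**Algorithm 1** ProfileSieve

Let $n_{\max}=\lceil14b/((1-\kappa)\epsilon^2)\rceil$. On each observation $x$:

1. Update $g_{\max}$, the largest value of $g$ on a single observation so far. Keep exactly the levels $\gamma\in(1+\epsilon)^{\mathbb Z}$ with $\epsilon g_{\max}/b\le\gamma\le g_{\max}$. A new level starts empty, with $A=I$.
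2. At each level that holds fewer than $n_{\max}$ observations:
   - If $\gamma\le6$, set $w=\epsilon/(1+x^\top A^{-1}x)$. Accept if $\eta\,x^\top Z(A+wxx^\top)^{-1}x\ge\nu$.
   - If $\gamma>6$, set $w=e^{-\gamma}$. Accept if $\log(1+x^\top A^{-1}x)\ge3\gamma/2$.
   - On acceptance, store $x$ and set $A\leftarrow A+wxx^\top$.

To return prototypes, apply Lemma 2 with $\delta=\epsilon g_{\max}$ to the set $T$ of all stored observations.

---

Each test can be computed from the eigendecomposition of a weighted kernel matrix of size at most $n_{\max}$.

For $A\succeq I$, let $\Pi(A)=\operatorname{tr}\pi(A)$ and $\Gamma(A)=\log\det A-\Pi(A)$. Differentiating the trace gives
$$\Gamma(A+wxx^\top)-\Gamma(A)=\int_0^w\eta\,x^\top Z(A+sxx^\top)^{-1}x\,ds.\tag{6}$$
By (P1), $Z(A)^{-1}$ decreases as $A$ grows. A rejected observation therefore stays inside the ellipsoid that rejected it, as that ellipsoid grows. An accepted observation receives only a small weight, and may remain far outside. The next lemma, used only in the analysis, pays for bringing such an observation inside.

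**Lemma 3.** *Fix a level $\gamma\le6$, matrices $H\succ0$ and $B\succeq I$, and a vector $x$. Let $\xi=[\log(1+x^\top Hx)-\gamma]_+$. There are $\theta\in(0,1]$ and $v\ge0$ such that $\hat x=\sqrt\theta\,x$ and $B'=B+v\hat x\hat x^\top$ satisfy*
$$\alpha\log\frac1\theta+\alpha\,\hat x^\top Z(B')^{-1}\hat x+v\,\hat x^\top H\hat x\le\Gamma(B')-\Gamma(B)+\frac{\alpha\nu}\eta+\xi.$$

**Proof:** Let $q=\max(x^\top Hx,\nu)$, so that $1+q=(1+\nu)e^\xi$. Set
$$m=\min\Big(e^\xi,\frac1{1-\alpha}\Big),\qquad\hat q=(1+\nu)m-1,\qquad\theta=\frac{\hat q}q,\qquad r=\frac{\hat q}{\eta m}.$$
Then $\hat x^\top H\hat x\le\hat q$. Let $v\ge0$ be the smallest weight for which $\hat x^\top Z(B')^{-1}\hat x\le r$. It exists by (P2), and equality holds if $v>0$.

Suppose $v>0$. By (P1), for $0\le s\le v$,
$$0\prec Z(B+s\hat x\hat x^\top)\preceq Z(B')-\rho(v-s)\hat x\hat x^\top.$$
Hence $\beta=\rho vr<1$. By the Sherman–Morrison formula, the integrand in (6) is at least $\eta r/(1-\rho(v-s)r)$. Integrating gives $\Gamma(B')-\Gamma(B)\ge-(1-\alpha)\log(1-\beta)$. Since $v\hat q=(1-\alpha)m\beta$,
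$$v\hat q-\Gamma(B')+\Gamma(B)\le(1-\alpha)[m\beta+\log(1-\beta)]\le(1-\alpha)d(m).$$
This also holds for $v=0$.

Next, $\alpha r-\alpha\nu/\eta=(\alpha/\eta)(1-1/m)\le1-1/m$. Moreover,
$$1-1/m+(1-\alpha)d(m)\le\log m.$$
Indeed, the two sides agree at $m=1$, and their difference has derivative $(1-1/m)(1-\alpha-1/m)\le0$ on $[1,1/(1-\alpha)]$.

It remains to show that $\alpha\log(1/\theta)\le\xi-\log m$. This is clear if $\theta=1$. Otherwise $m=1/(1-\alpha)$, so $\hat q\ge\alpha/(1-\alpha)$ and $\alpha/s\le1/(1+s)$ for $s\ge\hat q$. Integrating from $\hat q$ to $q$ gives the claim. Adding these bounds proves the lemma. ∎

**Theorem 4.** *Under Assumption 1, for $\epsilon\in(0,1/2]$, ProfileSieve has memory $O(b\epsilon^{-3}\log(b/\epsilon))$ and satisfies $g(S_t)\ge(\alpha-7\epsilon)\mathrm{OPT}_t$ at every time $t$.*

**Proof:** There are $O(\epsilon^{-1}\log(b/\epsilon))$ levels, which gives the memory bound.

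Fix $t$, and let $S^*$ be an optimal set, with value $\mathrm{OPT}>0$. Fix $H\succ0$ and write $q(x)=x^\top Hx$. Let $\gamma_0$ be the $b$-th largest value of $\log(1+q(x))$ on $T$, or $0$ if $|T|<b$. Let $\gamma$ be the smallest power of $1+\epsilon$ that is at least $\max(\gamma_0,\epsilon\,\mathrm{OPT}/b)$.

This level has not been deleted, because $g_{\max}\le\mathrm{OPT}$. Until it is created, all observations have $\|x\|^2<\nu$ and would be rejected. We may thus regard it as having seen the entire stream. Let $A=I+\sum_iw_ix_ix_i^\top$ be its matrix, and let $n$ be its number of acceptances. Define
$$\xi(x)=[\log(1+q(x))-\gamma]_+,\qquad\Xi=\sum_{x\in T}\xi(x),\qquad u=D(H)+\Xi+b\gamma.$$
The choice of $\gamma$ gives $u\le(1+\epsilon)(u_T(H)+\epsilon\,\mathrm{OPT})$. We will prove that
$$(1+6\epsilon)\,u\ge\alpha\,\mathrm{OPT}.\tag{7}$$
Since $H$ is arbitrary, this gives $U(T)\ge(\alpha-6\epsilon)\mathrm{OPT}$, and Lemma 2 finishes the proof. Below, $\theta_i=e^{-\xi(x_i)}$, so that $\theta_i(1+q(x_i))\le1+\nu$.

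**Case 1:** $\gamma>6$. Each acceptance raises $\log\det A$ by at least $\gamma/2\ge3$. Also $\theta_iw_iq(x_i)\le1$. Applying (2) to $I+\sum_i\theta_iw_ix_ix_i^\top$, and then (4),
$$D(H)+\Xi\ge\log\det A-n\ge\tfrac23\log\det A.$$
If $n=n_{\max}$, then $u\ge n\gamma/3\ge\mathrm{OPT}$.

Otherwise, every observation so far satisfies $\log(1+x^\top A^{-1}x)\le3\gamma/2$. For accepted observations this holds because $x^\top A^{-1}x\le e^\gamma$. By (3), $\mathrm{OPT}\le\log\det A+3b\gamma/2\le3u/2$, which gives (7).

**Case 2:** $\gamma\le6$. The acceptance test and (6) give $\Gamma(A)\ge\nu\sum_iw_i$.

Consider any matrix $\hat A=A+\sum_jv_j\hat x_j\hat x_j^\top$ with $v_j\ge0$. Scale each weight $w_i$ in it by $\theta_i$, and apply (2) and (4). We have $\theta_iq(x_i)\le\nu+1-\theta_i\le\nu+\xi(x_i)$. The choice of $w_i$ gives $w_i+\ell_i\le\epsilon$. Therefore
$$D(H)+\epsilon\,\Xi\ge\Pi(\hat A)+\Gamma(\hat A)-\Gamma(A)-\sum_jv_jq(\hat x_j).\tag{8}$$

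Suppose first that $n=n_{\max}$. By (P2), each accepted $x$ had $x^\top A^{-1}x\ge\nu$ on arrival. It therefore raised $\log\det A$ by at least $\log(1+\epsilon\nu/(1+\nu))\ge\epsilon\gamma/14$. Taking $\hat A=A$ in (8), and using (P2) again,
$$u\ge\Pi(A)\ge(1-\kappa)\log\det A\ge\mathrm{OPT}.$$

Now suppose that $n<n_{\max}$. Split $S^*$ into the observations $O_1$ accepted at this level and the rejected ones $O_2$. Starting from $A$, apply Lemma 3 to the elements of $O_1$ in turn, and let $\hat A$ be the final matrix. Summing the inequalities of the lemma, and using (8) and the monotonicity of $Z$,
$$\Pi(\hat A)+\alpha\sum_{x\in O_1}\Big[\log\frac1{\theta_x}+\hat x^\top Z(\hat A)^{-1}\hat x\Big]\le D(H)+(1+\epsilon)\Xi+|O_1|\frac{\alpha\nu}\eta.\tag{9}$$
Here $\theta_x$ is the factor given by Lemma 3.

For $x\in O_2$, let $A_x$ be the matrix at its arrival and $w_x$ its tentative weight. Put $\tilde A=\hat A+\sum_{x\in O_2}w_xxx^\top$. Since $\tilde A\succeq A_x+w_xxx^\top$, rejection implies
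$$x^\top Z(\tilde A)^{-1}x\le\nu/\eta\qquad(x\in O_2).\tag{10}$$
Rejection also gives $x^\top A_x^{-1}x\le6\nu$, by (P2) and $A_x+w_xxx^\top\preceq2A_x$. Thus $w_xx^\top A_x^{-1}x\le6\epsilon\nu/(1+\nu)\le6\epsilon\gamma$. By (3) and (6),
$$\Pi(\tilde A)\le\Pi(\hat A)+6\epsilon b\gamma.\tag{11}$$

Let $N=\sum_{O_1}\hat x\hat x^\top+\sum_{O_2}xx^\top$, and let $G$ be the compression of $Z(\tilde A)^{-1}$ to the range of $N$. That range has dimension at most $b$, and $d$ is decreasing on $(0,1]$. Cauchy interlacing, (P3) and $\pi\ge0$ therefore give
$$\alpha D(G)\le\alpha b\,\psi(Z(1))+\Pi(\tilde A).$$
By (4), and by (2) on the range of $N$,
$$\mathrm{OPT}\le\sum_{O_1}\log\frac1{\theta_x}+\log\det(I+N)\le\sum_{O_1}\log\frac1{\theta_x}+D(G)+\operatorname{tr}Z(\tilde A)^{-1}N.$$
Combining these two bounds with (9)–(11),
$$\alpha\,\mathrm{OPT}\le D(H)+(1+\epsilon)\Xi+6\epsilon b\gamma+b\,\alpha\Big[\psi(Z(1))+\frac\nu\eta\Big].$$
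By (P4), the last term is at most $b\gamma$. This proves (7). ∎

## 5. Limits of a single pass

We now prove Theorem 1(b). Each useful observation is hidden among identically distributed decoys, as in the coreset lower bound of Indyk et al. (2020). It becomes useful only later, because the rest of the stream avoids its directions. The first lemma bounds the value of the decoys.

**Lemma 5.** *Let $S$ consist of at most $b$ vectors that are linear functions of a standard Gaussian vector $\omega$, with $\sum_{x\in S}\|x\|^2\le C\|\omega\|^2/b$. For all $H\succ0$ and $s>0$,*
$$\Pr\Big[g(S)>D(H)+\sum_{x\in S}\log(1+\mathbb E\,x^\top Hx)+C/4+s\Big]\le e^{-s^2/(2C)}.$$

**Proof:** Let $X$ have these vectors as columns. The gradient of $\log\det(I+XX^\top)$ is $2(I+XX^\top)^{-1}X$, whose singular values are at most $1$. So $g(S)$ is $\sqrt C$-Lipschitz in $\omega$. Gaussian concentration gives the tail bound $e^{-s^2/(2C)}$ above the mean, and also $\mathbb Ee^{-g/2}\le e^{-\mathbb Eg/2+C/8}$.

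Let $y\sim\mathcal N(0,I)$ be independent of $\omega$, and let $\Sigma_x=\mathbb E\,xx^\top$. By Hadamard's inequality,
$$\mathbb Ee^{-g/2}=\mathbb E_y\mathbb E_Xe^{-\|X^\top y\|^2/2}=\mathbb E_y\det\big(I+\operatorname{Cov}(X^\top y\mid y)\big)^{-1/2}\ge\mathbb E_y\prod_x(1+y^\top\Sigma_xy)^{-1/2}.$$
Change the law of $y$ to $\mathcal N(0,H)$, whose relative entropy from $\mathcal N(0,I)$ is $D(H)/2$. Two applications of Jensen's inequality give
$$-2\log\mathbb Ee^{-g/2}\le D(H)+\sum_x\log(1+\operatorname{tr}H\Sigma_x).$$
Hence $\mathbb Eg$ exceeds the right side by at most $C/4$. ∎

**Proof of Theorem 1(b):** Choose $a,h$ whose ratio in (1) is below $\alpha^*+\epsilon/2$. By monotone convergence, we may assume that $a$ is bounded and vanishes near $0$.

For a large power of two $L$, let $a_l,h_l$ be the averages of $a,h$ on $((l-1)/L,l/L)$. Then $a_1=0$. Set
$$\Delta=\frac1L\sum_ld(h_l),\qquad\nu=\frac1L\sum_la_l\,\bar h(l/L),\qquad\Lambda=\frac1L\sum_l\log(1+a_l).$$
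By Jensen's inequality, $\Delta\le\int d(h)$ and $\Lambda\ge\int\log(1+a)$. By dominated convergence, $\nu\to\int a\bar h$ as $L\to\infty$. We can therefore fix $L$ such that
$$\Delta+\log(1+\nu)<(\alpha^*+\epsilon/2)\Lambda.\tag{12}$$

*The stream.* Fix a large integer $J$ and small $\delta,c>0$. Let $n\to\infty$, and put $b=JLn$ and $N=\lceil e^{2cb}\rceil$. Take $J+L-1$ mutually orthogonal blocks of dimension $nL$. Give block $r$ an independent, uniformly random orthonormal basis $f_{r,1},\dots,f_{r,nL}$. Let $W$ be an orthogonal $L\times L$ matrix with entries $\pm L^{-1/2}$.

The rounds are indexed by $j=1,\dots,J$ and, within each $j$, by $i=n,n-1,\dots,1$. In round $(j,i)$, for $l=1,\dots,L$, let
$$n_l=(l-1)n+i,\qquad V_l=\operatorname{span}\{f_{j+l-1,1},\dots,f_{j+l-1,n_l}\}.$$
Thus the active subspace of a block loses its last basis vector after each round in which the block is used.

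Vectors $v_l\in V_l$ determine a *group* of $L$ observations
$$x_m=\sum_lW_{ml}\sqrt{a_l}\,v_l,\qquad m=1,\dots,L.$$
Each round presents $N$ groups. In a *decoy* group, the $v_l$ are independent with law $\mathcal N(0,P_l/n_l)$, where $P_l$ projects onto $V_l$. One group, in a uniformly random position, is *planted*. It has $v_l=\chi_lf_{j+l-1,n_l}$, where the $n_l\chi_l^2$ are independent chi-square variables with $n_l$ degrees of freedom.

*Planted observations are lost.* Condition on the earlier rounds and on the current subspaces. The last basis vector of each $V_l$ is uniform on its unit sphere, independently across $l$. The planted group therefore has the law of a decoy, and its position is independent of the stream up to the end of the round.

With memory $e^{cb}$, the algorithm retains one of its observations at that moment with probability at most $e^{cb}/N$. There are at most $b$ rounds. With probability $1-o(1)$, the output therefore contains only decoys.

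*Planted observations are valuable.* For $l\ge2$ we have $n_l\ge n$. If $c$ is small, chi-square tail bounds show that, with probability $1-o(1)$, all the $\|v_l\|^2$ with $l\ge2$ in the stream lie in $[1-\delta,1+\delta]$.

Each group satisfies $\sum_mx_mx_m^\top=\sum_la_lv_lv_l^\top$, and the planted $v_l$ of all rounds are mutually orthogonal. The $b$ planted observations thus have value at least $(1-\delta)b\Lambda$.

*All sets of decoys are poor.* Condition on the bases and the planted positions, and let $H=\sum_{r,i}h_{\lceil i/n\rceil}f_{r,i}f_{r,i}^\top$. Then $D(H)\le(1+L/J)b\Delta$. Since the $h_l$ are nondecreasing, $\operatorname{tr}(HP_l)/n_l\le\bar h(l/L)$. Hence $\mathbb E\,x^\top Hx\le\nu$ for every decoy.

Lemma 5 applies to any fixed set of at most $b$ decoys, with the constant $C=JL\max_la_l$. Take $s=\delta b$. There are at most $(bN+1)^b$ such sets. For $c<\delta^2/(4C)$, with probability $1-o(1)$, all of them satisfy
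$$g(S)\le b\,[(1+L/J)\Delta+\log(1+\nu)+\delta]+C/4.$$

*The Gaussian kernel.* Let $\bar a=\frac1L\sum_la_l$. Every observation has squared norm within a factor $1\pm\delta$ of $\bar a$. Rescaling all of them to squared norm $\bar a$ changes each value $g(S)$ by a factor $1+O(\delta)$.

Present the unit vectors $x/\|x\|$, with kernel $\exp(-\tau\|x-x'\|^2/2)$ and $\lambda=\tau e^{-\tau}/\bar a$, where $0<\tau\le1$. If $G_S$ is their Gram matrix, then
$$K_S/\lambda=\bar a\,G_S+(\bar a/\tau)\mathbf 1\mathbf 1^\top+R_S.$$
Here $R_S\succeq0$ by the Schur product theorem, and $\operatorname{tr}R_S\le b\bar a\tau$. The last two terms increase $g(S)$ by between $0$ and $\log(1+b\bar a/\tau)+b\bar a\tau$.

Choose $J$ large, then $\delta$ and $\tau$ small, then $c$ small. By (12), the ratio is at most $\alpha^*+\epsilon$ for large $n$. ∎

## 6. Choosing the profile

### 6.1. Bounds on the constant

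Taking $h(s)=s^{4/3}$ and $a(s)=3s^{-4/3}-1$ in (1) gives
$$\alpha^*\le\frac{16/21+\log(103/49)}{4/3+\log3}<0.619.$$
In Appendix B, we verify Assumption 1 for $\alpha=0.61$ with affine functions $Z$. For these, the acceptance test is a threshold on a ridge leverage score. Theorem 4 and Theorem 1(b) then imply $\alpha^*\ge0.61$.

### 6.2. The optimal profile

From now on, $\alpha=\alpha^*$. Requiring equality in (P3) for $Z(s)=\zeta(\eta s)$ leads to the equation $\alpha\,(\psi\circ\zeta)'=1/y-1/\zeta$, that is,
$$\alpha\,y\,(\zeta-1)\,\zeta'=\zeta\,(\zeta-y).\tag{13}$$

**Lemma 6.** *There are $y_*\in[1-\alpha^2,1)$ and a continuous function $\zeta$ on $[y_*,\infty)$ that solves (13) for $y>y_*$ and has $\zeta(y_*)=1$. The function $\zeta(y)-y/(1-\alpha)$ is operator monotone, and $1-\alpha\le y/\zeta(y)\le y_*$.*

The proof is in Appendix A. For each $\eta\ge y_*$, the lemma gives (P1)–(P3) for $Z(s)=\zeta(\eta s)$, with $\kappa=y_*$. The remaining conditions come from the definition of $\alpha^*$.

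**Lemma 7.** *We have $y_*\ge\alpha$. For every $\nu>0$ there is $\eta\ge y_*$ with*
$$\alpha\,[\psi(\zeta(\eta))+\nu/\eta]\le\log(1+\nu).\tag{14}$$

**Proof:** Fix $\eta>y_*$. For $y\ge\eta$, let
$$\sigma(y)=\exp\Big(-\int_\eta^y\frac1{\alpha(\zeta-1)}\Big).$$
This function decreases from $1$ to $0$, and is at most $(\eta/y)^{(1-\alpha)/\alpha}$. This decay makes the integrals below finite and removes the boundary terms at infinity. From $\sigma=-\alpha(\zeta-1)\sigma'$ and (13),
$$(\sigma/\zeta)'=\sigma'/y,\qquad\big(\sigma\,(1-y/\zeta)\big)'=-\sigma/\zeta=\alpha(1-1/\zeta)\,\sigma'.\tag{15}$$

Define a pair for (1) by $h(\sigma(y))=\eta/y$ and $a(\sigma(y))=\zeta(y)-1$. The first identity in (15) gives $\bar h(\sigma(y))=\eta/\zeta(y)$. With $\mu=1-\eta/\zeta(\eta)$, the second gives
$$\int_\eta^\infty\frac\sigma\zeta=\mu,\qquad\nu(\eta):=\int_0^1a\bar h=\eta\int_0^1\frac a{1+a}=\frac{\eta\mu}\alpha.$$
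Also $\int_\eta^\infty\sigma\eta/y^2=\int_0^1(1-h)=\mu$. Integrating by parts and using (13),
$$\int_0^1d(h)=\int_\eta^\infty\sigma\Big(\frac1y-\frac\eta{y^2}\Big)=\int_\eta^\infty\sigma\Big(\frac1y-\frac1\zeta\Big)=\alpha\int_0^1\psi(1+a)-\alpha\,\psi(\zeta(\eta)).$$
Finally, $\int_0^1\log(1+a)=\int_0^1\psi(1+a)+\nu(\eta)/\eta$.

The ratio of this pair in (1) is at least $\alpha$. After substituting, the integrals of $\psi(1+a)$ cancel, leaving (14) for $\nu=\nu(\eta)$. By continuity, this also holds at $\eta=y_*$.

The continuous function $\nu(\eta)$ starts at $\nu_*=y_*(1-y_*)/\alpha>0$ and tends to infinity. So (14) can be satisfied for every $\nu\ge\nu_*$. At $\eta=y_*$ it reads $\alpha\nu_*/y_*\le\log(1+\nu_*)$. This implies $y_*\ge\alpha$. By concavity of the logarithm, it also implies (14) with $\eta=y_*$ for all $\nu<\nu_*$. ∎

**Proof of Theorem 1(a):** By Lemmas 6 and 7, Assumption 1 holds with $\alpha=\alpha^*$. Apply Theorem 4 with $\epsilon/7$ in place of $\epsilon$. ∎

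## 7. Conclusion

We determined the fraction of the optimal log-determinant that a learner can keep in one pass. The ratio $\alpha^*$ is approached with nearly linear memory, and exceeding it requires exponential memory. Thus coverage is not needed to beat $1/2$, while some assumption on the stream is needed to reach $1-1/e$ in small memory. A numerical solution of (13) suggests $\alpha^*\approx0.617$, although only the interval in Theorem 1 is proved.

Our cost per observation is polynomial in $b$. It remains open whether the same ratio is possible at the linear cost sought by Schlegel et al. (2017). The constant $\alpha^*$ is also a worst case over kernels and regularizers, and a particular pair may allow a larger ratio.

## A. Operator monotonicity of the optimal profile

We use two classical results (Bhatia, 1997, Chapter V). Löwner's theorem states that a real function on an open interval is operator monotone if it continues analytically to the upper half-plane with nonnegative imaginary part. The Nevanlinna representation implies that a holomorphic $f$ with $\operatorname{Im}f\ge0$ on that half-plane satisfies $\operatorname{Im}f(y)\ge\beta\operatorname{Im}y$, where $\beta=\lim_{s\to\infty}f(is)/(is)$.

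**Proof of Lemma 6:**

*The solution at infinity.* Put $u=y/(1-\alpha)$, and substitute $\zeta=u-\sum_{j\ge0}c_ju^{-j}$ into (13). This gives $c_0=\alpha$ and, for $j\ge1$,
$$(1+\alpha j)\,c_j=\alpha(j-1)\,c_{j-1}+\Big(1+\frac{\alpha(j-1)}2\Big)\sum_{i=0}^{j-1}c_ic_{j-1-i}.$$
Hence $0\le c_j\le c_{j-1}+\sum_ic_ic_{j-1-i}$. So $c_j$ is bounded by the $j$-th Schröder number, which is at most $6^j$. The series therefore converges and solves (13) for $|y|\ge R$, with $R$ large. Since $|\operatorname{Im}y^{-j}|\le j|y|^{-j-1}|\operatorname{Im}y|$, we may also assume that $\operatorname{Im}\zeta>0$ whenever $|y|\ge R$ and $\operatorname{Im}y>0$.

*Continuation to the upper half-plane.* Let $\tau_0$ be the infimum of those $\tau>0$ for which $\zeta$ continues holomorphically to $\{\operatorname{Im}y>\tau\}$ with $\operatorname{Im}\zeta>0$. Suppose that $\tau_0>0$, and fix $y_0$ with $\operatorname{Im}y_0=\tau_0$. We show that $\zeta$ extends to a neighborhood of $y_0$, with $\operatorname{Im}\zeta(y_0)>0$.

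First, $\zeta(y)$ cannot tend to $1$ as $y\to y_0$ in the half-plane above the line. If it did, then $\Phi=(\zeta-1)^2$ would satisfy
$$\Phi'=\frac{2\zeta(\zeta-y)}{\alpha y}\ \to\ C=\frac2\alpha\Big(\frac1{y_0}-1\Big),\qquad\operatorname{Im}C<0.$$
So $\Phi(y)=C(y-y_0)(1+o(1))$. The direction $\bar C$ points into that half-plane. On a small arc centered at $y_0$ that crosses this direction, $\operatorname{Re}\Phi>0$ and $\operatorname{Im}\Phi$ changes sign. Then $\Phi$ takes a positive real value, which contradicts $\operatorname{Im}\zeta>0$.

There is thus a sequence $y_m\to y_0$ above the line with $\zeta(y_m)\to z_0$, where $z_0\ne1$ and possibly $z_0=\infty$. In the latter case, $\omega=1/\zeta$ solves
$$\omega'=-\frac{\omega(1-y\omega)}{\alpha y(1-\omega)},$$
which is regular at $(y_0,0)$. Local existence and uniqueness extend $\omega$ to $y_0$ with value $0$, and force $\omega\equiv0$. This is impossible, so $z_0$ is finite.

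Equation (13) is then regular at $(y_0,z_0)$. In the same way, $\zeta$ extends to a disc around $y_0$, with $\zeta(y_0)=z_0$. Uniqueness excludes $z_0=0$. If $z_0$ were any other real number, then
$$\operatorname{Im}\zeta'(y_0)=\frac{z_0^2}{\alpha(z_0-1)}\operatorname{Im}\frac1{y_0}\ne0.$$
So $\operatorname{Im}\zeta$ would change sign along the line $\operatorname{Im}y=\tau_0$, where it is nonnegative by continuity. Hence $\operatorname{Im}z_0>0$.

Finitely many such discs cover the part of the line with $|\operatorname{Re}y|\le R$, and the series covers the rest. We could therefore lower $\tau_0$, a contradiction. So $\tau_0=0$, and the Nevanlinna representation gives $\operatorname{Im}(\zeta(y)-y/(1-\alpha))\ge0$ on the upper half-plane.

*The real solution.* Continue the real solution to the left from $R$. Let $(y_*,\infty)\subset(0,\infty)$ be the maximal interval on which it exists with $\zeta>1$. It is analytic there, and agrees with the continuation above by the identity theorem. By Löwner's theorem, $\zeta(y)-y/(1-\alpha)$ is operator monotone on this interval.

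In particular, this function is nondecreasing, with limit $-\alpha$ at infinity. Thus
$$\zeta'\ge\frac1{1-\alpha},\qquad1<\zeta(y)\le\frac y{1-\alpha}-\alpha.$$
It follows that $y_*\ge1-\alpha^2>0$, and maximality gives $\zeta(y)\to1$ as $y\downarrow y_*$. Operator monotonicity extends to the endpoint by continuity.

Since $\zeta'>0$, equation (13) gives $\zeta>y$, and so $y_*\le1$. If $y_*=1$, then (13) would give $\zeta'\le\zeta/(\alpha y)$, which tends to $1/\alpha$ as $y\downarrow1$. This contradicts $\zeta'\ge1/(1-\alpha)$, because $\alpha>1/2$. So $y_*<1$.

Finally, $\zeta(y)\ge1+(y-y_*)/(1-\alpha)\ge y/y_*$, because $y_*\ge1-\alpha$. ∎

## B. An affine profile

Let $\alpha=0.61$. For $z\ge1$, set
$$\rho=ze^{\alpha/z},\qquad\eta=(1-\alpha)\rho,\qquad Z(s)=z+\rho(s-1).$$
Property (P1) is immediate. Since $z\le Z(s)/s\le\rho$, property (P2) holds with $\kappa=0.39\,e^{0.61}<0.72$. With $v=z/Z(s)$, property (P3) becomes
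$$\log\big(v+(1-v)e^{-\alpha/z}\big)\ge-(1-v)\,\alpha/z,$$
which follows from concavity of the logarithm.

Property (P4) reads $\alpha\psi(z)+(\alpha/\eta)\nu\le\log(1+\nu)$. For fixed $z$, it holds on an interval of $\nu$ as soon as it holds at both endpoints. The table gives a choice of $z$ for each interval, with the two coefficients rounded upward.

| Interval of $\nu$ | $z$ | $\alpha\psi(z)$ | $\alpha/\eta$ |
|---|---|---|---|
| $[0,\,0.3]$ | 1 | 0 | 0.850 |
| $[0.3,\,0.6]$ | 1.5 | 0.045 | 0.695 |
| $[0.6,\,0.9]$ | 2 | 0.118 | 0.577 |
| $[0.9,\,1.3]$ | 2.5 | 0.193 | 0.491 |
| $[1.3,\,2.5]$ | 4 | 0.389 | 0.336 |
| $[2.5,\,7]$ | 8 | 0.735 | 0.182 |
| $[7,\,50]$ | 40 | 1.656 | 0.039 |
| $[50,\,403]$ | 400 | 3.047 | 0.004 |

Each endpoint inequality follows by substitution. The intervals cover $(0,e^6-1]$, and the last column shows that $\eta\ge\alpha$. Hence Assumption 1 holds with $\alpha=0.61$.
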